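\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathbb{R}_{\beta}}
\newcommand{\Xs}{\mathbb{X}_{\mathrm{safe}}}
\newcommand{\Xu}{\mathbb{X}_{\mathrm{unsafe}}}
\newcommand{\pis}{\bm{\pi}_{\mathrm{safe}}}
\newcommand{\pit}{\tilde{\bm{\pi}}}

\title{\LARGE\bf A Short Proof of a Corrected Safety Theorem\\ for Risk-Sensitive Inhibitory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhibitory control overrides a nominal input whenever it is judged unsafe. Lederer, Noorani, Baras and Hirche base this judgment on the exponential risk of a value function. Their main theorem states that the policy minimizing this value function is safe with high probability if the value is bounded by affine functions of the immediate cost and unsafe states are costly enough. We show that the printed statement needs corrections, and we prove the corrected theorem in three inequalities. As in the original argument, transitions are Markov and the minimizing policy is pointwise no worse than a comparison policy. The original probability bound holds, for the sub-level set at the safety threshold, whenever the optimization problem defining it is feasible. If the slope of the upper affine bound is at least one, an explicit bound also holds without any tail condition, and the problem is feasible exactly when the next value has a uniformly bounded exponential moment. Three examples show that the corrections cannot be omitted.
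\end{abstract}

\section{Introduction}

People can suppress a habitual response when it would do harm. Safety filters give a learned controller a similar ability: each proposed input is tested, and it is replaced if the test fails \cite{Alshiekh}. Such a filter is only useful if some input passes the test, so its analysis rests on a backup policy that is known to be safe.

Curi et al.\ \cite{Curi} obtain a backup policy by minimizing a discounted cost that is large on unsafe states, and they use sub-level sets of its value function as safe regions. Lederer, Noorani, Baras and Hirche \cite{Source} replace the worst-case test of \cite{Curi} by a bound on the exponential risk of the next value. Their main result \cite[Theorem~1]{Source} says that the risk-neutral minimizer passes this test and is therefore safe. A later extension to multi-agent systems \cite{Multi} refers to \cite{Source} for this fact, and we are not aware of another proof.

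The argument in \cite{Source} is a chain of three lemmas and a proposition. It derives a drift estimate, converts it into a risk bound by a Taylor expansion, and converts the risk bound into a probability. The middle step needs exponential moments that the hypotheses do not supply. This detour is unnecessary for safety, because Markov's inequality applies to the value itself. That is the one-step case of a classical method in stochastic stability \cite{Kushner}, which has been carried over to barrier functions in \cite{Cosner}.

We work with Markov transitions, the affine value bounds and cost threshold of \cite{Source}, and a minimizer whose ties are broken as in Section~\ref{sec:backup}. In this setting, our contributions are the following.
\begin{itemize}
\item \textbf{A short proof of safety:} One inequality gives the probability bound of \cite{Source} whenever that bound is defined. If the slope $\theta_1$ of the upper value bound is at least one, a second inequality gives a closed-form bound that needs no risk operator and no tail condition.
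\item \textbf{An exact feasibility criterion:} For $\theta_1\geq1$, a third inequality shows that the risk condition can be met if and only if the next value has a uniformly bounded exponential moment. Whenever the condition can be met, the safety filter inherits the guarantee.
\item \textbf{Necessary corrections:} The theorem is false as printed, so we cannot prove it verbatim. It can fail for $\theta_1<1$, its optimization problem can be infeasible under Gaussian noise, and the set it names need not be invariant with the stated probability. We give an example of each.
\end{itemize}

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} contains the theorem, its proof and the consequence for safety filters. The examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

The system is\footnote{Notation: $\E$ and $\mathbb{P}$ denote expectation and probability, and $\bm{x}^+$ is the random successor of a given state $\bm{x}$. All sets, functions and transition laws are Borel measurable.}
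\begin{align}
\bm{x}_{k+1}=\bm{f}(\bm{x}_k,\bm{u}_k,\bm{\omega}_k),
\end{align}
with states in $\mathbb{X}\subseteq\mathbb{R}^{d_x}$, inputs in $\mathbb{U}\subseteq\mathbb{R}^{d_u}$, noise $\bm{\omega}_k\sim\rho(\bm{x}_k)$ and uncertain dynamics $\bm{f}\sim\mathcal{F}$. The state space is partitioned into $\Xs$ and $\Xu$, and a policy is a map $\bm{\pi}:\mathbb{X}\to\mathbb{U}$.

\begin{definition}\label{def:safe}
A policy $\bm{\pi}$ is $\delta$-safe on a set $\mathbb{V}\subseteq\Xs$ if the input $\bm{\pi}(\bm{x})$ yields $\mathbb{P}(\bm{x}^+\notin\mathbb{V})\leq\delta$ for every $\bm{x}\in\mathbb{V}$.
\end{definition}

A policy is $\delta$-safe in the sense of \cite[Definition~1]{Source} if such a set exists. We make explicit two conventions that underlie the analysis.

\begin{assumption}\label{ass:markov}
The pair $(\bm{f},\bm{\omega})$ is drawn afresh at every step, so that each policy induces a Markov chain. The class $\Pi$ of admissible policies is closed under switching: a policy that agrees with one member of $\Pi$ on a Borel set and with another member elsewhere belongs to $\Pi$.
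\end{assumption}

The first convention justifies the Bellman identity used in \cite[Lemma~3]{Source}. That identity can fail if one random $\bm{f}$ is kept along the whole trajectory, and we make no claim for that model. The second convention holds for the class of all policies. It serves only to justify a pointwise comparison of policies that is asserted without proof in \cite{Source}.

The problem is to show that a policy obtained by minimizing an expected cost is $\delta$-safe with $\delta<1$, and to decide when a risk condition certifies this.

\section{Safety of Risk-Sensitive Inhibitory Control}\label{sec:main}

We recall the cost and risk conditions in Section~\ref{sec:cost}, treat the backup policy in Section~\ref{sec:backup}, and pass to the filter in Section~\ref{sec:filter}.

\subsection{Cost Conditions for State Constraints}\label{sec:cost}

Let $c:\mathbb{X}\to[0,\infty)$ be an immediate cost such that
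\begin{align}\label{eq:c}
c(\bm{x})\geq\hat{c}\qquad\forall\bm{x}\in\Xu
\end{align}
for some $\hat{c}>0$. For a discount factor $\gamma\in(0,1)$, the value of a policy at $\bm{x}_0=\bm{x}$ is $V_{\bm{\pi}}(\bm{x})=\E[\sum_{k\geq0}\gamma^kc(\bm{x}_k)]$. The Markov property and monotone convergence give Bellman's identity
\begin{align}\label{eq:bellman}
V_{\bm{\pi}}(\bm{x})=c(\bm{x})+\gamma\,\E[V_{\bm{\pi}}(\bm{x}^+)].
\end{align}
The risk of a random variable $Y\geq0$ at parameter $\beta>0$ is
\begin{align}
\Risk[Y]=\frac1\beta\log\E[e^{\beta Y}]\in[0,\infty].
\end{align}

\subsection{Safe Backup Policies}\label{sec:backup}

Following \cite{Source}, we suppose that a minimizer
\begin{align}\label{eq:backup}
\pis\in\argmin_{\bm{\pi}\in\Pi}\E_{\bm{x}}[V_{\bm{\pi}}(\bm{x})]
\end{align}
exists and write $V=V_{\pis}$. An average over $\bm{x}$ ignores null sets, whereas safety concerns every state. Given a comparison policy $\pit\in\Pi$, we therefore break ties so that
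\begin{align}\label{eq:tie}
V\leq V_{\pit}\quad\text{on }\mathbb{X}.
\end{align}
This is always possible by policy switching \cite{Chang}. For any minimizer $\bm{\pi}$, let $\bm{\pi}'$ follow $\bm{\pi}$ where $V_{\bm{\pi}}\leq V_{\pit}$ and follow $\pit$ elsewhere. By \eqref{eq:bellman}, the function $W=\min\{V_{\bm{\pi}},V_{\pit}\}\geq0$ satisfies $W(\bm{x})\geq c(\bm{x})+\gamma\E[W(\bm{x}^+)]$ under $\bm{\pi}'$. Iteration gives $W\geq V_{\bm{\pi}'}$, so $\bm{\pi}'$ is a minimizer with the required property. In particular, \eqref{eq:tie} is automatic if the minimizer is unique or pointwise optimal.

For a level $\bar{\xi}>0$, define
\begin{align}
\mathbb{V}=\{\bm{x}\in\Xs: V(\bm{x})\leq\bar{\xi}\}.
\end{align}
We call $(\beta,\xi)$ \emph{feasible} if $\beta>0$, $0<\xi<\bar{\xi}$ and, under $\pis$,
\begin{align}\label{eq:risk}
\Risk[V(\bm{x}^+)]\leq\xi\qquad\forall\bm{x}\in\mathbb{V}.
\end{align}
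If feasible pairs exist, the optimization problem \cite[(18)]{Source} has the value
\begin{align}\label{eq:deltastar}
\delta^*=\inf_{(\beta,\xi)\text{ feasible}}e^{\beta(\xi-\bar{\xi})}<1.
\end{align}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:markov} and \eqref{eq:c} hold. Suppose that there are $\pit\in\Pi$, $\theta_1,\theta_2,\theta_3>0$ and $\theta_4\geq0$ with $\kappa:=1-(1-\gamma)\theta_1>0$ such that
\begin{align}
V_{\pit}&\leq\theta_1c+\theta_2\quad\text{on }\Xs,\label{eq:upper}\\
V_{\bm{\pi}}&\geq\theta_3c+\theta_4\quad\text{on }\mathbb{X}\text{ for all }\bm{\pi}\in\Pi,\label{eq:lower}\\
\hat{c}&>\frac{\theta_2}{\theta_3\kappa}-\frac{\theta_4}{\theta_3}.\label{eq:threshold}
\end{align}
Let $\pis$ satisfy \eqref{eq:backup} and \eqref{eq:tie}. Take $\bar{\xi}=\theta_3\hat{c}+\theta_4$, or any other level with
\begin{align}\label{eq:level}
\kappa\bar{\xi}>\theta_2\quad\text{and}\quad V\geq\bar{\xi}\text{ on }\Xu.
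\end{align}
Then the following statements hold.
\begin{enumerate}
\item[(i)] If a feasible pair exists, $\pis$ is $\delta^*$-safe on $\mathbb{V}$.
\item[(ii)] If $\theta_1\geq1$, then $\pis$ is $\delta_0$-safe on $\mathbb{V}$ with
\begin{align}
\delta_0=1-\frac{\kappa\bar{\xi}-\theta_2}{\gamma\theta_1\bar{\xi}}<1.
\end{align}
\item[(iii)] If $\theta_1\geq1$, a feasible pair exists if and only if there are $s,M\in(0,\infty)$ with
\begin{align}\label{eq:moment}
\E[e^{sV(\bm{x}^+)}]\leq M\qquad\forall\bm{x}\in\mathbb{V}.
\end{align}
\end{enumerate}
\end{theorem}

\paragraph*{Discussion}
Conditions \eqref{eq:c} and \eqref{eq:upper}--\eqref{eq:threshold} are the hypotheses of \cite[Theorem~1]{Source}, except that \eqref{eq:upper} is needed only on $\Xs$. The level $\theta_3\hat{c}+\theta_4$ is the one used in the proof given there. That paper requires the whole sub-level set $\{V\leq\bar{\xi}\}$ to be safe, in which case it equals $\mathbb{V}$.

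Whenever the optimal pair $(\beta^*,\xi^*)$ of \cite{Source} exists, part (i) gives exactly its constant $\delta^*=e^{\beta^*(\xi^*-\bar{\xi})}$. We use an infimum because the minimum need not be attained, for instance for deterministic dynamics. The guarantee covers every initial state in the set $\{V\leq\xi^*\}\subseteq\mathbb{V}$ named in \cite{Source}. However, the set in which the state remains is $\mathbb{V}$, which is also what the proof of \cite[Proposition~1]{Source} shows.

Part (iii) is the feasibility claim of \cite{Source} under the weakest possible tail condition. This condition holds for every bounded cost, since $V\leq\sup c/(1-\gamma)$. If \eqref{eq:upper} holds with a slope below one, it also holds with $\theta_1=1$, so (ii) and (iii) still apply provided that $\bar{\xi}>\theta_2/\gamma$.

\begin{proof}
The level $\theta_3\hat{c}+\theta_4$ satisfies the first condition in \eqref{eq:level} by \eqref{eq:threshold}, and the second by \eqref{eq:c} and \eqref{eq:lower}. Fix $\bm{x}\in\mathbb{V}$ and put $Y=V(\bm{x}^+)\geq0$. By \eqref{eq:level}, leaving $\mathbb{V}$ forces $Y\geq\bar{\xi}$. Markov's inequality for $Y$ and for $e^{\beta Y}$ therefore gives, for every $\beta>0$,
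\begin{align}\label{eq:A}
\mathbb{P}(\bm{x}^+\notin\mathbb{V})\leq\min\left\{\E[Y]/\bar{\xi},\ e^{\beta(\Risk[Y]-\bar{\xi})}\right\}.
\end{align}
The second entry is at most $e^{\beta(\xi-\bar{\xi})}$ for each feasible pair, which proves (i).

Now let $\theta_1\geq1$. By \eqref{eq:tie} and \eqref{eq:upper}, we have $\theta_1c(\bm{x})\geq V(\bm{x})-\theta_2$. Hence \eqref{eq:bellman} yields
\begin{align}\label{eq:B}
\gamma\theta_1\E[Y]\leq(\theta_1-1)V(\bm{x})+\theta_2\leq\gamma\theta_1\delta_0\bar{\xi},
\end{align}
where the right side equals $(\theta_1-1)\bar{\xi}+\theta_2$. The first entry of \eqref{eq:A} is thus at most $\delta_0$, which proves (ii).

For (iii), a feasible pair gives \eqref{eq:moment} with $s=\beta$ and $M=e^{\beta\xi}$. Conversely, assume \eqref{eq:moment} and let $0<\beta\leq s$. Since $\beta^n\leq(\beta/s)^2s^n$ for $n\geq2$, we have $e^{\beta Y}\leq1+\beta Y+(\beta/s)^2e^{sY}$. With $\log(1+a)\leq a$ and \eqref{eq:B}, this gives
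\begin{align}\label{eq:C}
\Risk[Y]\leq\delta_0\bar{\xi}+\beta M/s^2.
\end{align}
The right side does not depend on $\bm{x}$ and is below $\bar{\xi}$ for small $\beta$. Taking it as $\xi$ gives a feasible pair.
\end{proof}

The tools are classical, and the simplification lies in how little of them is needed. The second entry of \eqref{eq:A} is Chernoff's bound \cite{Chernoff}, which also underlies \cite[Proposition~1]{Source}. The first step of \eqref{eq:B} is the estimate behind \cite[Lemma~3]{Source}, and related estimates are standard in discounted optimal control \cite{Gaitsgory}. The first entry of \eqref{eq:A} joins this estimate directly to safety, so neither (i) nor (ii) involves an expansion or a limit $\beta\to0$. Only (iii) retains the small-$\beta$ idea of \cite[Lemma~2]{Source}. There, a termwise comparison familiar from Bennett's inequality \cite{Bennett} replaces the uncontrolled series of moments.

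\begin{remark}
If $\theta_1\geq1$ and \eqref{eq:upper} holds on all of $\mathbb{X}$, then $\mathbb{V}$ is nonempty. Indeed, the first inequality in \eqref{eq:B} then holds at every state. With $v=\inf V$, it gives $\gamma\theta_1v\leq(\theta_1-1)v+\theta_2$, so that $v\leq\theta_2/\kappa<\bar{\xi}$. Any state with $V<\bar{\xi}$ lies in $\mathbb{V}$ by \eqref{eq:level}.
\end{remark}

\subsection{Safety Filters for Roll-outs}\label{sec:filter}

The filter of \cite{Source} selects an input closest to a nominal one among those satisfying
\begin{align}\label{eq:filter}
\Risk[V(\bm{f}(\bm{x},\bm{u},\bm{\omega}))]\leq\xi.
\end{align}
Its guarantee \cite[Theorem~2]{Source}, with the same corrections, does not depend on how this selection is made.

\begin{theorem}\label{th:filter}
Under the hypotheses of Theorem~\ref{th:main}, let $(\beta,\xi)$ be feasible. Then \eqref{eq:filter} has a solution $\bm{u}$ at every $\bm{x}\in\mathbb{V}$, and every policy whose inputs satisfy \eqref{eq:filter} on $\mathbb{V}$ is $e^{\beta(\xi-\bar{\xi})}$-safe on $\mathbb{V}$. For an optimal pair, this constant is $\delta^*$.
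\end{theorem}
\begin{proof}
By \eqref{eq:risk}, the input $\pis(\bm{x})$ is a solution. Inequality \eqref{eq:A} holds for any input, because its derivation uses only $V\geq0$ and \eqref{eq:level}.
\end{proof}

\begin{remark}
For $\theta_1\geq1$, the tail condition disappears if the filter uses the clipped value $Z=\min\{V(\bm{x}^+),\bar{\xi}\}$. Leaving $\mathbb{V}$ forces $Z=\bar{\xi}$, so \eqref{eq:A} holds with $Z$ in place of $Y$. Under $\pis$, convexity of the exponential on $[0,\bar{\xi}]$ and \eqref{eq:B} give
\begin{align}
\E[e^{\beta(Z-\bar{\xi})}]\leq\delta_0+(1-\delta_0)e^{-\beta\bar{\xi}}<1
\end{align}
on $\mathbb{V}$. Hence, for every $\beta>0$, the clipped risk condition is feasible with some $\xi<\bar{\xi}$.
\end{remark}

\section{Examples}\label{sec:examples}

Each example satisfies all hypotheses of \cite[Theorem~1]{Source} and contradicts one part of its conclusion. Throughout, $\gamma=1/2$, the dynamics are known and continuous, and there is only one input, so the conventions on $\mathcal{F}$ and $\Pi$ play no role. In each case, $V=\theta_1c+\theta_2$ holds with equality, and we take $\theta_3=\theta_1$, $\theta_4=\theta_2$ and $\bar{\xi}=\theta_3\hat{c}+\theta_4$.

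\paragraph*{A slope below one}
Let $\mathbb{X}=\{0,1\}$, $\Xs=\{0\}$, $x^+=1-x$, $c(x)=3x$ and $\hat{c}=3$. Then $V(0)=2$ and $V(1)=4$, so $\theta_1=2/3$, $\theta_2=2$ and $\kappa=2/3$. Condition \eqref{eq:threshold} reads $3>3/2$. Yet the only safe state is left with certainty, so the policy is not $\delta$-safe on any nonempty set for any $\delta<1$, and no feasible pair exists. Thus $\theta_1\geq1$ cannot be dropped from (ii) or (iii). Since $\bar{\xi}=4=\theta_2/\gamma$, the strict inequality $\bar{\xi}>\theta_2/\gamma$ in the discussion cannot be relaxed to a weak one either.

\paragraph*{Gaussian noise}
Let $\mathbb{X}=\mathbb{R}$, $\Xs=[-2,2]$, $x^+=\omega$ with $\omega$ standard normal, $c(x)=x^4$ and $\hat{c}=16$. Then $V(x)=x^4+3$, so $\theta_1=1$, $\theta_2=3$ and $\bar{\xi}=19$. Condition \eqref{eq:threshold} reads $16>3$. Since $\E[e^{\beta\omega^4}]=\infty$ for all $\beta>0$, no feasible pair exists. This also refutes \cite[Lemma~2]{Source}, as $\E[V(x^+)]=6<\bar{\xi}$. Part (ii) still certifies safety with $\delta_0=6/19$.

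\paragraph*{The invariant set}
Let $\mathbb{X}=\mathbb{R}$, $\Xs=[-2,2]$, $c(x)=|x|$, $\hat{c}=2$ and $x^+=\omega$. Here $\omega$ is symmetric, and $|\omega|$ equals $0$, $1$, $3$ with probabilities $0.8$, $0.18$, $0.02$. Then $V(x)=|x|+0.24$, so $\theta_1=1$, $\theta_2=0.24$ and $\bar{\xi}=2.24$. Condition \eqref{eq:threshold} reads $2>0.24$. For fixed $\beta$, the smallest $\xi$ satisfying \eqref{eq:risk} is $\Risk[V(\omega)]$. With $t=e^\beta$, the objective in \eqref{eq:deltastar} becomes
\begin{align}
0.8\,t^{-2}+0.18\,t^{-1}+0.02\,t.
\end{align}
This function is strictly convex and stationary at $t=5$. Hence $\delta^*=0.168$ and
\begin{align}
\xi^*=2.24+\frac{\log0.168}{\log5}\approx1.13.
\end{align}
The set $\{V\leq\xi^*\}$ contains $0$ but none of $\pm1,\pm3$, so it is left with probability $0.2>\delta^*$. The set $\mathbb{V}$ in (i) therefore cannot be replaced by $\{V\leq\xi^*\}$.

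\section{Conclusion}\label{sec:conclusion}

For Markov transitions, and under the affine value bounds and cost threshold of \cite{Source}, the safety of a suitably chosen optimal backup policy follows from Markov's inequality and one use of Bellman's identity. The risk-sensitive constant is valid on $\mathbb{V}$ whenever it is defined. When the upper slope is at least one, an explicit bound below one always holds, and a uniformly bounded exponential moment is exactly what makes the risk condition feasible.

\begin{thebibliography}{10}

\bibitem{Alshiekh}
M.~Alshiekh, R.~Bloem, R.~Ehlers, B.~K\"onighofer, S.~Niekum, and U.~Topcu, ``Safe Reinforcement Learning via Shielding,'' in \emph{AAAI Conference on Artificial Intelligence}, 2018, pp. 2669--2678.

\bibitem{Curi}
S.~Curi, A.~Lederer, S.~Hirche, and A.~Krause, ``Safe Reinforcement Learning via Confidence-Based Filters,'' in \emph{IEEE Conference on Decision and Control}, 2022. arXiv:2207.01337.

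\bibitem{Source}
A.~Lederer, E.~Noorani, J.~S. Baras, and S.~Hirche, ``Risk-Sensitive Inhibitory Control for Safe Reinforcement Learning,'' in \emph{IEEE Conference on Decision and Control}, 2023, pp. 1040--1045. Statements and numbering refer to arXiv:2310.01538.

\bibitem{Multi}
A.~Lederer, E.~Noorani, and A.~Krause, ``Distributed Risk-Sensitive Safety Filters for Uncertain Discrete-Time Systems,'' 2025. arXiv:2506.07347.

\bibitem{Kushner}
H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{Cosner}
R.~K. Cosner, P.~Culbertson, A.~J. Taylor, and A.~D. Ames, ``Robust Safety under Stochastic Uncertainty with Discrete-Time Control Barrier Functions,'' in \emph{Robotics: Science and Systems}, 2023. arXiv:2302.07469.

\bibitem{Chang}
H.~S. Chang, R.~Givan, and E.~K.~P. Chong, ``Parallel Rollout for Online Solution of Partially Observable Markov Decision Processes,'' \emph{Discrete Event Dynamic Systems}, vol.~14, no.~3, pp. 309--341, 2004.

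\bibitem{Chernoff}
H.~Chernoff, ``A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations,'' \emph{Annals of Mathematical Statistics}, vol.~23, no.~4, pp. 493--507, 1952.

\bibitem{Gaitsgory}
V.~Gaitsgory, L.~Gr\"une, M.~H\"oger, C.~M. Kellett, and S.~R. Weller, ``Stabilization of Strictly Dissipative Discrete Time Systems with Discounted Optimal Control,'' \emph{Automatica}, vol.~93, pp. 311--320, 2018.

\bibitem{Bennett}
G.~Bennett, ``Probability Inequalities for the Sum of Independent Random Variables,'' \emph{Journal of the American Statistical Association}, vol.~57, no.~297, pp. 33--45, 1962.

\end{thebibliography}

\end{document}
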